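\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator*{\smax}{smax}

\begin{document}

\title{Fast Learning for Online Task Scheduling on Arbitrary State Spaces with Uniformly Bounded Span}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller processes tasks whose types are i.i.d. with an unknown distribution, and seeks the largest reward per unit time. If the system renews after every task, the best worst-case optimality gap after $K$ tasks is known to be of order $1/\sqrt{K}$. This paper obtains that rate, up to logarithms, when each decision changes a system state through a known deterministic rule. The sets of states and task types are arbitrary. We assume bounded rewards and durations, at most $m$ choices of the next state, and a known way to reach an idle state within $B$ tasks. We also assume that, under every task distribution, no state is worth more than $B$ above the idle state. The gap is then $O(B\log^5(K)\sqrt{\log(m+1)/K})$, with no dependence on the size or dimension of either set. For $B\geq 8$, $m\geq 3$ and $K\geq B^2\log m$, an $\Omega(B\sqrt{\log(m)/K})$ converse shows that only the power of $\log K$ can be improved. The main tool is a square root law for the value of knowing the next $n$ tasks without knowing their order. The results concern learning time: the algorithm is not computationally efficient.
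\end{abstract}

\section{Introduction}

A controller receives tasks one after another. Task $k\in\{0,1,2,\ldots\}$ occupies \emph{frame $k$} and has a type $S[k]$. The types are independent and identically distributed (i.i.d.) with a distribution $P$ that the controller does not know. A state $X[k]$ records whatever earlier tasks have left behind, such as reserved resources or jobs that are still running. Having seen $X[k]$ and $S[k]$, the controller selects a mode $a[k]\in\{1,\ldots,m\}$, a duration $T[k]$ and a reward $R[k]$, subject to
\begin{equation}\label{eq:model}
(T[k],R[k])\in\cD(X[k],S[k],a[k]),\qquad X[k+1]=f(X[k],S[k],a[k]).
\end{equation}
The sets $\cD$ and the function $f$ are known. Let $\theta^*$ be the best long run reward per unit time of a causal controller that knows $P$. How quickly can it be approached without that knowledge?

With a single state this is \emph{renewal optimization}. Neely \cite{neely-fast} shows that the optimality gap can then be made $O(1/\sqrt{K})$, however complicated the task types are, and that this is optimal. The reason is that one number, $\theta^*$ itself, determines all optimal decisions.

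Once tasks leave something behind, that reason disappears. A value must be learned for every state, and no state need ever recur. In $H$ frames the controller can steer to $m^H$ different states. After $K$ samples, one of them can look better than it is by order $\sqrt{H/K}$ per frame. Planning only $H$ frames ahead costs order $1/H$ per frame, and balancing the two errors gives $K^{-1/3}$. This paper shows that the square root rate nevertheless survives, provided that the system can be drained and the starting state has bounded influence under every task distribution.

\subsection{Prior work}

Online renewal optimization is developed in \cite{neely-tac}, and its convergence time is determined in \cite{neely-fast}. We keep from those papers the rule of maximizing $R-\theta T$. The work \cite{neely-mdp} adds finitely many states, random transitions and constraints. It proves $O(1/\epsilon^2)$ convergence time for an associated virtual system, with a bound that depends on the number of states.

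Systems with known dynamics and uncontrolled inputs are also called exogenous Markov decision processes. The minimax episodic regret found in \cite{wan} is free of the number of states, but grows with an effective dimension of the input. The bounds of \cite{maran} for Markov inputs depend on the size of the input space. Linear function approximation is treated in \cite{liang}, and PAC bounds for i.i.d. contexts are in \cite{pla}. Sparse sampling \cite{kearns} handles arbitrary state spaces, with a number of samples exponential in the horizon. A bound on the span of the value function is a standard hypothesis in average reward learning \cite{regal}. To our knowledge, no earlier work derives from such a hypothesis a square root bound that is free of both the state space and the input space.

Several tools are borrowed. These are entropy-regularized dynamic programming \cite{ziebart}, leave-one-out stability \cite{bousquet}, exchangeability in random order models \cite{kesselheim}, and the summation of value function variances along a trajectory \cite{azar}. Lemma \ref{lem:stein} is modeled on Gaussian integration by parts \cite{stein}. We use the inequalities of Hoeffding, Azuma, McDiarmid, Doob, Pinsker and Fano in their standard forms (see, for example, \cite{blm}\cite{williams}).

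\subsection{Our contributions}

Suppose rewards and durations are bounded, the system can be drained within $B$ frames, and no state has a head start of more than $B$ over the idle state under any task distribution.
\begin{itemize}
\item One algorithm, which knows neither $P$ nor $B$, has optimality gap $O(B\log^5(K)\sqrt{\log(m+1)/K})$. This holds in expectation, and with probability 1 for all large $K$ (Theorem \ref{thm:main}).
\item The analysis studies a controller that is told the next $n$ tasks but not their order. For $n$ above a threshold, doubling $n$ divides its advantage by at least $\sqrt{2}$, up to small errors (Lemma \ref{lem:doubling}). The precise factor $\sqrt{2}$ permits an induction over time scales that removes the $\sqrt{H}$ loss described above (Theorem \ref{thm:pool}).
\item For $B\geq 8$, $m\geq 3$ and $K\geq B^2\log m$, there is such a system on which every algorithm has worst-case gap $\Omega(B\sqrt{\log(m)/K})$ (Theorem \ref{thm:converse}).
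\end{itemize}
In this range the convergence time for accuracy $\epsilon$ is therefore $B^2\log(m)/\epsilon^2$, up to logarithmic factors.

\section{Examples}

\subsection{Overlapping reservations}

One request arrives per unit slot. It lists up to $m-1$ alternatives, each consisting of a payment in $[0,1]$ and a set of resources to be held during some of the next $B$ slots. The resources may form a continuum, such as a band of frequencies. An alternative can be accepted if it conflicts with no reservation in force.

Rejecting $B$ requests in a row empties the system. An empty system can accept everything that a loaded one accepts, so no state has a head start, whatever the distribution of requests.

\subsection{Long jobs on a shared server}

A server has unit capacity and one job arrives per slot. A job of size $w$ pays a rent of at most $w$ per slot, and at most $Bw$ over its lifetime. The controller can accept the job if it fits, reject it, or evict all jobs.

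An empty server that copies the decisions of a loaded one misses only the rent of the jobs initially present, which is at most $B$. Sizes can be arbitrarily small and lifetimes arbitrarily long. The state can therefore record any number of past decisions, although $m=3$ and $B$ is fixed.

\section{Formulation}

\subsection{Structural assumptions}\label{sec:assumptions}

States and task types lie in arbitrary measurable spaces $\cX$ and $\Omega_S$. There is an \emph{idle state} $0\in\cX$, and $X[0]=0$. Each $\cD(x,s,a)$ is a nonempty compact subset of $[1,T_{max}]\times[0,1]$. For $\theta\in[0,1]$ define
$$g_\theta(x,s,a)=\max_{(T,R)\in\cD(x,s,a)}\{R-\theta T\}.$$
We assume that $f$ and a selection of this maximizer are measurable. For a distribution $Q$ on $\Omega_S$, the optimal $r$-frame value is given by $J_0^Q=0$ and
$$J_r^Q(x)=\E_{S\sim Q}\Big[\max_a\{g_\theta(x,S,a)+J_{r-1}^Q(f(x,S,a))\}\Big].$$
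The following are assumed for some $B\geq1$.

\begin{assumption}\label{as:drain}
(Draining) From any state and for any tasks, repeated use of mode 1 reaches state $0$ after at least one and at most $B$ frames.
\end{assumption}

\begin{assumption}\label{as:span}
(Uniformly bounded span) For every $\theta\in[0,1]$, every distribution $Q$, every $r$ and every $x$,
$$J_r^Q(x)\leq J_r^Q(0)+B.$$
\end{assumption}

A renewal system with bounded decision sets has $m=B=1$. Throughout, $C$ denotes a constant that depends only on $T_{max}$ and may change from line to line. We write $D(\cdot\|\cdot)$ for relative entropy.

\subsection{Optimization goal}

An algorithm is \emph{causal} if its decision on frame $k$ is a measurable function of $S[0],\ldots,S[k]$ and independent randomness. Let $\theta^*$ be the supremum, over all causal algorithms that satisfy \eqref{eq:model}, of
$$\liminf_{K\to\infty}\frac{\sum_{k=0}^{K-1}\E[R[k]]}{\sum_{k=0}^{K-1}\E[T[k]]}.$$
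The supremum includes algorithms designed with knowledge of $P$.

\subsection{Characterizing optimality}

\begin{lem}\label{lem:basic}
For each $\theta\in[0,1]$ and each $Q$ there are a number $\rho_\theta(Q)$ and a measurable function $h_Q$ with $|h_Q|\leq CB$ such that, for all $r$ and $x$,
\begin{align}
|J_r^Q(x)-r\rho_\theta(Q)|&\leq CB,\label{eq:linear}\\
\E_{S\sim Q}\Big[\max_a\{g_\theta(x,S,a)+h_Q(f(x,S,a))\}\Big]&\leq\rho_\theta(Q)+h_Q(x).\label{eq:super}
\end{align}
Also, $\theta^*\in[0,1]$ and $|\rho_\theta(P)|\leq T_{max}|\theta-\theta^*|$.
\end{lem}

\begin{IEEEproof}
We have $|g_\theta|\leq T_{max}$. Draining and then acting as from state $0$ gives $J_r^Q(x)\geq J_r^Q(0)-CB$. With Assumption \ref{as:span}, this yields
$$|J_{r+r'}^Q(0)-J_r^Q(0)-J_{r'}^Q(0)|\leq CB.$$
Fekete's subadditivity lemma, applied to $CB\pm J_r^Q(0)$, gives \eqref{eq:linear}. Put $h_Q(x)=\liminf_r(J_r^Q(x)-r\rho_\theta(Q))$. Fatou's lemma gives \eqref{eq:super}.

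The function $\theta\mapsto\rho_\theta(P)$ is $T_{max}$-Lipschitz, nonnegative at $0$ and nonpositive at $1$. Let $\theta'$ be a root. By \eqref{eq:linear}, every causal algorithm has $\sum_{k<K}\E[R[k]-\theta'T[k]]\leq CB$, so $\theta^*\leq\theta'$. Alternating the optimal $r$-frame policy with draining gives $\theta^*\geq\theta'-CB/r$ for every $r$.
\end{IEEEproof}

For a fixed $\theta$, write $\bar\rho=\rho_\theta(P)$ and $h=h_P$, and define
\begin{align*}
e(x,s,a)&=g_\theta(x,s,a)-\bar\rho+h(f(x,s,a))-h(x),\\
\psi(x,s)&=\max_a e(x,s,a)-\E_{S\sim P}\big[\max_a e(x,S,a)\big],\\
\Delta(x,s,a)&=\psi(x,s)-e(x,s,a).
\end{align*}
All three are bounded by $CB$ in absolute value. For each $x$ the function $\psi(x,\cdot)$ has mean zero under $P$, and $\Delta\geq0$ by \eqref{eq:super}. Thus $\psi$ measures luck and $\Delta$ measures error.

The \emph{loss} of frame $k$ under any algorithm is
$$\Delta[k]=\psi(X[k],S[k])-\big(R[k]-\theta T[k]-\bar\rho+h(X[k+1])-h(X[k])\big).$$
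It lies in $[0,CB]$, and equals $\Delta(X[k],S[k],a[k])$ when $(T[k],R[k])$ maximizes $R-\theta T$. Over any interval of frames, telescoping gives
\begin{equation}\label{eq:accounting}
\Big|\sum_k(\theta T[k]+\bar\rho-R[k])-\sum_k\big(\Delta[k]-\psi(X[k],S[k])\big)\Big|\leq CB.
\end{equation}

\section{A pool-based algorithm}

The algorithm uses mode 1 on frames 0 and 1. After that it works in epochs indexed by $M=1,2,4,\ldots$, where epoch $M$ consists of frames $2M,\ldots,4M-1$. Define
$$L=\log_2M,\qquad\lambda=\lceil\log(m+1)\rceil,\qquad\Lambda=\lambda L^7.$$
The planning horizon $H$ is the largest power of two with $4\Lambda H^2\leq\lfloor M/(2L)\rfloor$. If $M=1$, or if no such $H\geq2$ exists, mode 1 is used for the whole epoch.

\subsection{Planning with a pool}

A \emph{pool} $Z$ is a finite multiset of task types. We write $Z+s$ and $Z-s$ for adding and removing one copy of $s$. For $\tau>0$ let $\smax_a c_a=\tau\log\sum_a\exp(c_a/\tau)$. For $\tau=0$ it is the ordinary maximum. Starting from $V_0=0$, define
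\begin{align}
U_r(x,s;Z)&=\smax_a\{g_\theta(x,s,a)+V_{r-1}(f(x,s,a);Z)\},\label{eq:U}\\
V_r(x;Z)&=\frac1{|Z|}\sum_{s\in Z}U_r(x,s;Z-s).\label{eq:V}
\end{align}
This is dynamic programming for tasks drawn from the pool without replacement. The associated probability of mode $a$, with $r$ frames to go, is
$$\pi_r(a|x,s;Z)=\exp\Big(\frac{g_\theta(x,s,a)+V_{r-1}(f(x,s,a);Z)-U_r(x,s;Z)}{\tau}\Big).$$

\subsection{Block rules}

A \emph{block rule} is specified by parameters $(\theta,\tau,n)$, stored tasks $z_1,\ldots,z_n$, and $L^2$ further sequences of $H$ stored tasks called \emph{probes}. A block starts in state $0$. On its frame $t=1,\ldots,H$, with state $x_t$ and task $s_t$, it does the following.
\begin{itemize}
\item Draw a tentative mode $a_t$ from $\pi_{H-t+1}(\cdot|x_t,s_t;\{z_{t+1},\ldots,z_n\})$.
\item For each probe $y$, form $y'=(s_1,\ldots,s_t,y_{t+1},\ldots,y_H)$ and compute
\begin{equation}\label{eq:test}
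\Gamma_t(y)=\prod_{i=1}^t\frac{\pi_{H-i+1}(a_i|x_i,s_i;\{y'_{i+1},\ldots,y'_H,z_1,\ldots,z_n\})}{\pi_{H-i+1}(a_i|x_i,s_i;\{z_{i+1},\ldots,z_n\})}.
\end{equation}
\item Test $t$ \emph{passes} if $\Gamma_t(y)\geq1/2$ for at least half of the probes. In that case use mode $a_t$. Otherwise drain the system, beginning with the current task, and end the block.
\end{itemize}
If all $H$ tests pass, the block ends by draining after frame $H$. On every frame $(T,R)$ maximizes $R-\theta T$ for the mode used. Blocks are repeated back-to-back. The tests abandon a block whose decisions are too sensitive to the stored tasks.

\subsection{Selecting a rule}

At the start of epoch $M$, take $2L$ disjoint batches of $\lfloor M/(2L)\rfloor$ tasks from $S[0],\ldots,S[M-1]$. From each batch form one block rule for every
$$\theta\in\{0,1/M,\ldots,1\},\qquad\tau\in\Big\{\frac{2^i}{H\lambda}:0\leq i\leq L\Big\},\qquad n\in\{\Lambda H^2,\ldots,2\Lambda H^2\},$$
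using disjoint parts of the batch for the $z_i$ and the probes. Simulate each rule from state $0$ on $S[M],\ldots,S[2M-1]$, and select one with the largest simulated reward per unit time. Drain the actual system and run that rule for the rest of the epoch.

\subsection{Online performance theorem}

\begin{thm}\label{thm:main}
For every system of Section \ref{sec:assumptions} that satisfies Assumptions \ref{as:drain} and \ref{as:span}, every $P$ and every $K\geq2$, the algorithm gives
$$\left|\theta^*-\frac{\sum_{k=0}^{K-1}\E[R[k]]}{\sum_{k=0}^{K-1}\E[T[k]]}\right|\leq CB\log^5(K)\sqrt{\frac{\log(m+1)}{K}}.$$
With probability 1, the ratio $\sum_{k<K}R[k]/\sum_{k<K}T[k]$ satisfies the same bound for all sufficiently large $K$.
\end{thm}

\subsection{Discussion}

Let $\Phi(H,n)$ denote, informally, the advantage over $H$ frames of knowing the unordered set of the next $n$ tasks. Assumption \ref{as:span}, applied to the empirical distribution of these tasks, gives $\Phi(2H,n)\leq2\Phi(H,n)+CB$. We shall show that, when $n$ is somewhat larger than $H^2$, quadrupling $n$ essentially halves $\Phi$. The two factors cancel. Hence $\Phi(2H,4n)$ exceeds $\Phi(H,n)$ by only $O(B)$, and $\Phi$ grows logarithmically along this sequence.

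Section \ref{sec:pool} carries out this argument. Section \ref{sec:analysis} then replaces knowledge of future tasks by stored past tasks.

\section{A square root law for pools}\label{sec:pool}

Fix $\theta\in[0,1]$. In this section and the next, $M$ is assumed to exceed a constant that depends only on $T_{max}$.

\subsection{Pool games}

Let $S_1,\ldots,S_n$ be i.i.d. with distribution $P$, and put $Z_t=\{S_t,\ldots,S_n\}$ and $Z=Z_1$. A \emph{pool policy} is told the multiset $Z$. It chooses a state $x_1$ from a finite set $\cX_0$, and then chooses modes $a_1,\ldots,a_\ell$ as $S_1,\ldots,S_\ell$ are revealed. It may use independent randomness. Frame $t$ pays $e(x_t,S_t,a_t)=\psi(x_t,S_t)-\Delta_t$, where $\Delta_t=\Delta(x_t,S_t,a_t)$. There are two versions.
\begin{itemize}
\item The \emph{plain game} has terminal payment $-h(x_{\ell+1})$.
\item The \emph{stopping game} has no terminal payment. It has an extra mode with $\Delta=0$, which pays $\psi(x,s)$ and leads to an absorbing state $\dagger$. At $\dagger$ there is a single mode and $\psi=\Delta=0$. The policy may also start at $\dagger$.
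\end{itemize}

From now on $U_r$, $V_r$ and $\pi_r$ refer to \eqref{eq:U}--\eqref{eq:V} with $e$ in place of $g_\theta$ and with $V_0$ equal to the terminal payment. In the plain game this subtracts $r\bar\rho+h(x)$ from $U_r$ and $V_r$, so $\pi_r$ is the one used by the algorithm. We write $W_r$ for $V_r$ in the stopping game with $\tau=0$. It is nondecreasing in $r\geq1$, because the policy can stop on frame $r$.

Let $F(Z)=\smax_xV_\ell(x;Z)$, taken over the allowed starting states, and let $v(n)=\E[F(Z)]$. For $\tau>0$, the \emph{soft policy} $\mu$ picks $x_1$ with probability $\exp((V_\ell(x_1;Z)-F(Z))/\tau)$ and draws $a_t$ from $\pi_{\ell-t+1}(\cdot|x_t,S_t;Z_{t+1})$.

The \emph{score} of a policy is its expected total payment plus $\tau$ times the expected total entropy of its choices. Along a trajectory write $U^t=U_{\ell-t+1}(x_t,S_t;Z_{t+1})$ and $V^t=V_{\ell-t+1}(x_t;Z_t)$. Telescoping gives
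\begin{equation}\label{eq:telescope}
\text{total payment}-\tau\log(\text{probability that $\mu$ makes these choices})=F(Z)+\sum_{t=1}^\ell(U^t-V^t).
\end{equation}
Given the past and $Z$, the task $S_t$ is uniform on $Z_t$, so each term $U^t-V^t$ has mean zero. Identifying a policy $\nu$ with its trajectory distribution given $Z$, we obtain
\begin{equation}\label{eq:score}
\mathrm{score}(\nu)=F(Z)-\tau D(\nu\|\mu).
\end{equation}
Thus $v(n)$ is the optimal expected score, as it also is for $\tau=0$. It is nonincreasing in $n$, since a policy can append an independent task to its pool.

Under the soft policy with pool size $n$, define
$$\Psi(n)=\E\sum_{t=1}^\ell\psi(x_t,S_t),\qquad G(n)=\E\sum_{t=1}^\ell\Delta_t.$$

\subsection{Technical lemma}

Let $Q_Z$ be the empirical distribution of $Z$. Define $w_r(Z)=r(\rho_\theta(Q_Z)-\bar\rho)$ in the plain game, and let $w_r(Z)$ be the positive part of this number in the stopping game.

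\begin{lem}\label{lem:tech}
Suppose $r\geq1$, $\tau r\lambda\leq B$ and $|Z|\geq4r^2$. In either game, for all $x\neq\dagger$ and all $s$,
\begin{align}
|V_r(x;Z)-w_r(Z)|&\leq CB,\label{eq:size}\\
|U_r(x,s;Z)-V_r(x;Z+s)|&\leq CB,\label{eq:osc}\\
|V_r(x;Z+s)-V_r(x;Z)|&\leq CBr/|Z|.\label{eq:stable}
\end{align}
\end{lem}

\begin{IEEEproof}
Setting $\tau=0$ changes the values by at most $\tau r\lambda\leq B$, so we may do so for the first two claims. Consider first the game in which tasks are i.i.d. with distribution $Q_Z$. Its $i$-frame value is within $CB$ of $w_i(Z)$ at every state other than $\dagger$. In the plain game this is \eqref{eq:linear}. In the stopping game the upper bound follows from \eqref{eq:super} for $Q_Z$ and optional stopping. The lower bound follows by stopping at once or never.

Hence the function of $s$ that is averaged at each stage of the i.i.d. recursion has oscillation at most $CB$. Every pool met in \eqref{eq:U}--\eqref{eq:V} has empirical distribution within total variation $r/|Z|$ of $Q_Z$. Each stage therefore adds at most $CBr/|Z|$ to the difference between the two recursions, and the difference never exceeds $CB$. This proves \eqref{eq:size}. The same comparison, started from $Z+s$, puts both terms in \eqref{eq:osc} within $CB$ of $w_r(Z+s)$.

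For any $\tau$, equation \eqref{eq:V} rearranges to
\begin{equation}\label{eq:add}
\frac1{|Z|}\sum_{s'\in Z}U_r(x,s';Z-s'+s)=V_r(x;Z+s)-\frac{U_r(x,s;Z)-V_r(x;Z+s)}{|Z|}.
\end{equation}
Since $\smax$ is 1-Lipschitz in the maximum norm, \eqref{eq:stable} follows from \eqref{eq:osc} and \eqref{eq:add} by induction on $r$.
\end{IEEEproof}

Inequalities \eqref{eq:osc} and \eqref{eq:stable} are trivial at $\dagger$. By \eqref{eq:stable} and McDiarmid's inequality, if $Z$ has $n\geq5r^2$ i.i.d. members then, for any fixed finite set of states,
\begin{equation}\label{eq:conc}
\Big|\max_xV_r(x;Z)-\E\max_xV_r(x;Z)\Big|\leq CBr\sqrt{L/n}\quad\text{with probability at least }1-M^{-12}.
\end{equation}

\subsection{The induction hypothesis}

For the rest of this section, $H\geq2$ is any power of two with $4\Lambda H^2\leq M$. For each power of two $\ell\leq H$ define
$$\Phi_\ell(n)=\sup_{1\leq|\cX_0|\leq m^{4H-3\ell}}\E\max_{x\in\cX_0\cup\{\dagger\}}W_\ell(x;Z),\qquad\beta_\ell(n)=B\sqrt{\frac{\Lambda\ell H}{n}},$$
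where $\cX_0\subseteq\cX$ and $|Z|=n$. The free choice of a starting state accounts for decisions made before a window of $\ell$ frames begins. Call $n$ a \emph{grid size} if $n/\Lambda\in\{1,2,4,\ldots\}$. We shall prove
\begin{equation}\label{eq:hyp}
\Phi_\ell(n)\leq L^2\beta_\ell(n)\quad\text{for all grid sizes }n\in[\Lambda\ell H,M].
\end{equation}
For $\ell=1$, $W_1(x;Z)$ is the average of $\psi(x,\cdot)$ over $Z$. Hoeffding's inequality gives $\Phi_1(n)\leq CB\sqrt{H\lambda/n}$, so \eqref{eq:hyp} holds.

The next three lemmas share the following \emph{setting}. We have $2\leq\ell\leq H$, and \eqref{eq:hyp} holds for all smaller powers of two. We fix a grid size $n_0\in[\Lambda\ell H,M/2]$ and put
$$\beta=\beta_\ell(n_0)\leq B,\qquad\tau=\beta/(H\lambda).$$
The game is one of the following:
\begin{itemize}
\item the stopping game with $|\cX_0|\leq m^{4H-3\ell}$;
\item the plain game with $\ell=H$, $n_0=\Lambda H^2$ and $\cX_0=\{0\}$, in which case $\beta=B$.
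\end{itemize}
In both cases the entropy term of any score is at most $C\beta$.

\subsection{A variance bound}

The term $U^t-V^t$ is the luck of frame $t$ as measured by the pool. The next lemma shows that it is close to the luck as measured by $P$.

\begin{lem}\label{lem:variance}
In the above setting, the soft policy with pool size $n\in[n_0,2n_0]$ satisfies
$$\E\sum_{t=1}^\ell\big(U^t-V^t-\psi(x_t,S_t)\big)^2\leq C\beta^2L^6.$$
\end{lem}

\begin{IEEEproof}
Let $\cG_t$ be generated by $Z$, $x_1$ and the first $t$ tasks and modes. Put
$$u_t=\E[\psi(x_t,S_t)|\cG_{t-1}],\qquad Y_t^*=U^t-\psi(x_t,S_t).$$
Then $V^t=u_t+\E[Y_t^*|\cG_{t-1}]$. The sum in the lemma therefore equals $\|Y^*\|^2+\sum_t\E[u_t^2]$, where for an adapted process $Y$ we use the seminorm
$$\|Y\|^2=\sum_{t=1}^\ell\E[\mathrm{Var}(Y_t|\cG_{t-1})].$$

\emph{Step 1: Bounds along the trajectory.} Let $b=C\beta L^2$ with $C$ large enough, and let $b_j=b\sqrt{2^j/\ell}$. We claim that, outside an event of probability $M^{-10}$, for all $t\leq\ell$ and $2^j\leq\ell$,
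\begin{equation}\label{eq:good}
W_{2^j}(x_t;Z_t)\leq b_j,\qquad|u_t|\leq b_0,\qquad|Y_t^*|\leq b.
\end{equation}
Condition on $S_1,\ldots,S_{t-1}$ only. Then $Z_t$ is an i.i.d. pool. The state $x_t$ is $\dagger$ or lies in a fixed set of at most $m^{4H-2\ell}$ states, namely those reachable from $\cX_0$ on these tasks.

For $2^j<\ell$, the expected maximum of $W_{2^j}(\cdot;Z_t)$ over these states is at most $\Phi_{2^j}(n_0/2)\leq\sqrt2L^2\beta\sqrt{2^j/\ell}$. For $2^j=\ell$, split the $\ell$ frames into halves. Given the tasks of the first half, the second half has at most $m^{4H-3\ell/2}$ possible starting states besides $\dagger$. The expected maximum is thus at most $2\Phi_{\ell/2}(n_0/2)$. Now \eqref{eq:conc} gives the first bound in \eqref{eq:good}, simultaneously for all the reachable states. The second follows from Hoeffding's inequality and a union bound over those states.

For the third, note that
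$$Y_t^*=\smax_a\{V_{\ell-t}(f(x_t,S_t,a);Z_{t+1})-\Delta(x_t,S_t,a)\}.$$
In both games $V_r\leq W_r+C\beta$, which gives the upper bound. In the stopping game $Y_t^*\geq0$. In the plain game, a policy that ignores its pool shows that $\E[V_r(0;Z_{t+1})]\geq-CB$. The lower bound then follows from \eqref{eq:conc} and \eqref{eq:size}. This proves the claim.

Every variable below is surely bounded by $CBM$, every sum has at most $M$ terms, and $\beta^2\geq B^2/M$. The exceptional event therefore has a negligible effect on the expectations below, and we compute as if \eqref{eq:good} held surely. In particular, $\sum_t\E[u_t^2]\leq Cb^2$.

\emph{Step 2: One process for each time scale.} For $t<\ell$ put $y_t=u_{t+1}-\Delta_t$. For an adapted process $Y$ define its \emph{slack}
$$c_t(Y)=Y_t-y_t-\E[Y_{t+1}|\cG_t].$$
The slack of $Y^*$ is $-\tau\log\pi_{\ell-t+1}(a_t|x_t,S_t;Z_{t+1})$. It is nonnegative and its expected sum is at most $C\beta$. Summing over $t$ and using $|Y_t^*|\leq b$ gives $\sum_t\E[y_t]\geq-Cb$.

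For $2^j\leq\ell$, let $r_j(t)\in\{0,\ldots,2^j-1\}$ be such that $t+r_j(t)$ is a multiple of $2^j$. Define
$$Y_t^j=\max\{0,\;W_{r_j(t)}(x_{t+1};Z_{t+1})-\Delta_t\}\in[0,b_j].$$
In particular $Y^0=0$. In the recursion for $W$, both the stopping mode and the mode $a_{t+1}$ are available, so
$$W_{r_j(t+1)+1}(x_{t+1};Z_{t+1})\geq u_{t+1}+\E[Y_{t+1}^j|\cG_t].$$
It follows that $c_t(Y^j)\geq0$ when $r_j(t)>0$. For the at most $\ell/2^j$ remaining values of $t$, it follows that $c_t(Y^j)\geq-b_j$. Also,
$$\sum_t\E[c_t(Y^j)]=\E[Y_1^j-Y_\ell^j]-\sum_t\E[y_t]\leq Cb.$$
Since $(\ell/2^j)b_j=b^2/b_j\geq b$, we conclude that
\begin{equation}\label{eq:slack}
\sum_t\E|c_t(Y^j)|\leq Cb^2/b_j.
\end{equation}

\emph{Step 3: Comparing adjacent scales.} If $|Y_t|\leq d$ for all $t$, then telescoping $\E[Y_t^2]$ gives
$$\|Y\|^2\leq d^2+2d\sum_{t<\ell}\E\big|Y_t-\E[Y_{t+1}|\cG_t]\big|.$$
Apply this to $Y^j-Y^{j-1}$ with $d=b_j$. The terms $y_t$ cancel, so the quantity inside the absolute value is $c_t(Y^j)-c_t(Y^{j-1})$. By \eqref{eq:slack}, $\|Y^j-Y^{j-1}\|\leq Cb$. In the same way, $\|Y^*-Y^{\log_2\ell}\|\leq Cb$. The triangle inequality gives $\|Y^*\|\leq CLb\leq C\beta L^3$.
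\end{IEEEproof}

\subsection{Adding one task to the pool}

\begin{lem}\label{lem:stein}
In the above setting, for $n_0\leq n<2n_0$,
$$\Psi(n+1)\leq(2+5/L)\,n\,\big(v(n)-v(n+1)\big)+C\beta.$$
\end{lem}

\begin{IEEEproof}
Let $Z=\{S_1,\ldots,S_n\}$ and $s=S_{n+1}$. Given $(Z,s)$, compare two policies on tasks drawn from $Z$. One is the soft policy $\mu$. The other, $\mu'$, uses the same formulas with $s$ added to every pool. Without the conditioning, $\mu'$ is exactly the soft policy for pool size $n+1$. Define
$$\psi'_t=U_{\ell-t+1}(x_t,s;Z_t)-V_{\ell-t+1}(x_t;Z_t+s),\qquad A=\sum_{t=1}^\ell\psi(x_t,s),\qquad A'=\sum_{t=1}^\ell\frac{n}{|Z_t|}\psi'_t.$$
The symbols $\E_\mu$ and $\E_{\mu'}$ denote expectations given $(Z,s)$.

\emph{Step 1: Exact identities.} Use \eqref{eq:telescope} for $\mu'$ together with \eqref{eq:add}. For any policy $\nu$ on tasks drawn from $Z$, this gives
$$\mathrm{score}(\nu)=F(Z+s)-\E_\nu[A']/n-\tau D(\nu\|\mu').$$
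Comparing with \eqref{eq:score} for $\nu=\mu'$ and for $\nu=\mu$ yields
\begin{align}
\E_{\mu'}[A']/n&=F(Z+s)-F(Z)+\tau D(\mu'\|\mu),\label{eq:id1}\\
\E_{\mu}[A']/n&=F(Z+s)-F(Z)-\tau D(\mu\|\mu').\label{eq:id2}
\end{align}

Under $\mu'$, the state $x_t$ depends on $S_t,\ldots,S_{n+1}$ only through their multiset. Exchanging $S_t$ with $s$ shows that $(\psi(x_t,s),\psi'_t)$ has the distribution of $(\psi(x_t,S_t),U^t-V^t)$ in the game with pool size $n+1$. Hence $\E\E_{\mu'}[A]=\Psi(n+1)$ and $\E\E_{\mu'}[A']=0$. Writing $\kappa=\E[D(\mu'\|\mu)]$, we get from \eqref{eq:id1}
\begin{equation}\label{eq:kappa}
\tau\kappa=v(n)-v(n+1).
\end{equation}
By \eqref{eq:osc}, replacing the weights $n/|Z_t|$ by 1 changes $A'$ by at most $CB\ell^2/n\leq C\beta$. The same exchange, the Cauchy--Schwarz inequality and Lemma \ref{lem:variance} therefore give
\begin{equation}\label{eq:second}
\E\E_{\mu'}[(A-A')^2]\leq C\ell\beta^2L^6.
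\end{equation}
Under $\mu$ the trajectory is independent of $s$, so $\E\E_\mu[A]=0$. Subtracting \eqref{eq:id2} from \eqref{eq:id1} now gives
\begin{equation}\label{eq:gain}
\Psi(n+1)=n\tau\,\E\big[D(\mu'\|\mu)+D(\mu\|\mu')\big]+\E\big[(\E_{\mu'}-\E_\mu)(A-A')\big].
\end{equation}

\emph{Step 2: The two divergences nearly agree.} Let $\zeta=\log(d\mu'/d\mu)$. This is a sum with one term for each choice. Put $\varepsilon=CB\ell/(n\tau)\leq CL^{-7}$. By \eqref{eq:stable}, each term has absolute value at most $\varepsilon$. Identity \eqref{eq:id1} also holds for the remainder of the game after any choice. With \eqref{eq:osc} and \eqref{eq:stable}, it shows that the divergence of the remainder is always at most $\varepsilon$.

Apply Pinsker's inequality and Doob's inequality to the likelihood ratio of the remainder. From any such point, the $\mu'$-probability that the partial sum later moves by $4\sqrt\varepsilon$ is at most $1/2$. Restarting at each move, as in the proof of the John--Nirenberg inequality, gives
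$$\mu'\big(|\zeta|\geq5i\sqrt\varepsilon\big)\leq2^{-i}\quad\text{for }i=1,2,\ldots.$$
Hence $\E_{\mu'}[\exp(2|\zeta|)1_{\{|\zeta|>1/L\}}]\leq M^{-2}$.

The quantities $D(\mu'\|\mu)$, $D(\mu\|\mu')$ and $\chi^2(\mu\|\mu')$ are the $\mu'$-expectations of the nonnegative functions
$$\zeta+\exp(-\zeta)-1,\qquad1-(1+\zeta)\exp(-\zeta),\qquad(\exp(-\zeta)-1)^2.$$
For $|\zeta|\leq1/L$, the second is at most $1+2/L$ times the first, and the third is at most 3 times the first. Both are always at most $\exp(2|\zeta|)$. Thus
$$\E[D(\mu\|\mu')]\leq(1+2/L)\kappa+M^{-2},\qquad\E[\chi^2(\mu\|\mu')]\leq3\kappa+M^{-2}.$$

\emph{Step 3: Conclusion.} By the Cauchy--Schwarz inequality and \eqref{eq:second}, the last term of \eqref{eq:gain} is at most
$$\sqrt{(3\kappa+M^{-2})\,C\ell\beta^2L^6}\leq\frac{n\tau}{L}(3\kappa+M^{-2})+\frac{C\ell\beta^2L^7}{n\tau}.$$
The final fraction equals $C\beta\Lambda\ell H/n\leq C\beta$, and $n\tau M^{-2}\leq\beta$. Therefore $\Psi(n+1)\leq(2+5/L)n\tau\kappa+C\beta$. Substituting \eqref{eq:kappa} completes the proof.
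\end{IEEEproof}

\begin{lem}\label{lem:doubling}
(Square root law) In the above setting,
$$\Phi_\ell(2n_0)\leq\frac{1+C/L}{\sqrt2}\,\Phi_\ell(n_0)+C\beta_\ell(n_0).$$
\end{lem}

\begin{IEEEproof}
In the stopping game $v(n+1)\leq\Psi(n+1)+C\beta$, because $G(n+1)\geq0$. Put $p=2+5/L$. By Lemma \ref{lem:stein}, for a suitable $C$ the sequence $z(n)=v(n)-C\beta$ satisfies $z(n+1)\leq pn(z(n)-z(n+1))$. Since $1+1/(pn)\geq(1+1/n)^{1/p}$,
$$z(n+1)\leq\Big(\frac n{n+1}\Big)^{1/p}\max\{z(n),0\}.$$
Iterating gives $v(2n_0)\leq2^{-1/p}v(n_0)+C\beta$. Setting $\tau=0$ changes each $v(n)$ by at most $C\beta$. Now take the supremum over $\cX_0$.
\end{IEEEproof}

\subsection{Completing the induction}

\begin{thm}\label{thm:pool}
Suppose Assumptions \ref{as:drain} and \ref{as:span} hold and $M$ exceeds a constant that depends only on $T_{max}$. For every power of two $H\geq2$ with $4\Lambda H^2\leq M$, inequality \eqref{eq:hyp} holds for all powers of two $\ell\leq H$, and
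$$\Phi_H(\Lambda H^2)\leq CBL.$$
\end{thm}

\begin{IEEEproof}
For an i.i.d. pool of size $n$, let $\eta(n)=\E[\max\{\rho_\theta(Q_Z)-\bar\rho,0\}]$. This does not depend on $H$ or $\ell$. By \eqref{eq:size},
\begin{equation}\label{eq:eta}
|\Phi_\ell(n)-\ell\eta(n)|\leq CB\quad\text{for }n\geq4\ell^2.
\end{equation}
Let $\alpha_H$ be the maximum of $\eta(n)\sqrt{n/\Lambda}$ over grid sizes $n\leq\Lambda H^2$. Since $\eta\leq C$, we have $\alpha_2\leq C$.

Suppose $\alpha_H\leq BL^{3/2}$. We first prove \eqref{eq:hyp} for this $H$ by induction on $\ell$. The case $\ell=1$ is done. For $\ell\geq2$, \eqref{eq:eta} gives
\begin{equation}\label{eq:start}
\Phi_\ell(\Lambda\ell H)\leq\alpha_H+CB.
\end{equation}
By Lemma \ref{lem:doubling}, the normalized quantity $\phi(n)=\Phi_\ell(n)\sqrt{n/(\Lambda\ell H)}$ satisfies
\begin{equation}\label{eq:normalized}
\phi(2n)\leq(1+C/L)\phi(n)+CB
\end{equation}
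for grid sizes $n\in[\Lambda\ell H,M/2]$. There are at most $L$ doublings, so $\phi(n)\leq C(\alpha_H+BL)\leq BL^2$ for grid sizes up to $M$. This is \eqref{eq:hyp}.

Now take $\ell=H$ and $n\in\{2\Lambda H^2,4\Lambda H^2\}$. By \eqref{eq:eta}, $\eta(n)\sqrt{n/\Lambda}\leq\phi(n)+CB$. Using \eqref{eq:start} and at most two applications of \eqref{eq:normalized} gives
$$\alpha_{2H}\leq(1+C/L)\alpha_H+CB.$$
The constants do not depend on $H$, and $H$ is doubled at most $L$ times. So $\alpha_H\leq CBL\leq BL^{3/2}$ throughout, which closes the induction. The last assertion follows from \eqref{eq:start}.
\end{IEEEproof}

\section{Analysis of the algorithm}\label{sec:analysis}

Fix an epoch $M$ with horizon $H\geq2$, and suppose $B\leq\sqrt M$. Increasing $B$ by a factor of at most 2, we may take it to be a power of two. Let $\theta$ be a multiple of $1/M$ in $[0,1]$ with $|\theta-\theta^*|\leq1/M$. Put $n_0=\Lambda H^2$ and $\tau=B/(H\lambda)$.

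In this section $v$, $\Psi$ and $G$ refer to the plain game with $\ell=H$ and $\cX_0=\{0\}$. By Theorem \ref{thm:pool}, Lemma \ref{lem:stein} applies to this game, and
\begin{equation}\label{eq:vrange}
-CB\leq v(2n_0)\leq v(n_0)\leq CBL.
\end{equation}

\subsection{Removing future tasks from the pool}

Let $S_1,\ldots,S_H,z_1,\ldots,z_n$ be i.i.d. with distribution $P$. Define two joint distributions of these variables and the modes $a_1,\ldots,a_H$. Both draw $a_t$ from $\pi_{H-t+1}(\cdot|x_t,S_t;\cdot)$, but they use different pools:
$$\mathbb P:\ \{z_{t+1},\ldots,z_n\},\qquad\qquad\mathbb P':\ \{S_{t+1},\ldots,S_H,z_1,\ldots,z_n\}.$$
Thus $\mathbb P$ describes a block with its tests switched off, while $\mathbb P'$ is the soft policy for pool size $n+H$.

\begin{lem}\label{lem:transfer}
For $n\geq H$ we have $\tau D(\mathbb P'\|\mathbb P)=v(n)-v(n+H)$.
\end{lem}

\begin{IEEEproof}
By the chain rule, $D(\mathbb P'\|\mathbb P)$ is the sum over $t$ of the $\mathbb P'$-expected divergence between the two distributions of $a_t$. Under $\mathbb P'$, given $(x_t,S_t)$, the members of the larger pool at time $t$ are exchangeable. Term $t$ is therefore unchanged if $\{z_{t+1},\ldots,z_n\}$ is replaced by any other fixed selection of $n-t$ of those members. Select $\{S_{t+1},\ldots,S_H,z_{H+1},\ldots,z_n\}$.

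These are the successive pools of a game with pool size $n$. In that game $\mathbb P'$ is a pool policy that uses $z_1,\ldots,z_H$ as independent randomness, and its expected score is $v(n+H)$. The result follows from \eqref{eq:score}.
\end{IEEEproof}

\subsection{A good block rule exists}

The \emph{loss rate} $\gamma$ of a block rule is the expected total loss of a block divided by its expected number of frames. Both expectations are conditional on the stored tasks.

\begin{lem}\label{lem:rule}
There is an $n\in[n_0,2n_0]$ such that the rule with parameters $(\theta,\tau,n)$ has $\gamma\leq CBL/H$ with probability at least $1/2$ over its batch.
\end{lem}

\begin{IEEEproof}
Since $v\geq-CB$, we have $G\leq\Psi+CB$. Average over $n_0\leq n<3n_0/2$. By Lemma \ref{lem:stein}, \eqref{eq:vrange} and telescoping, the average of $G(n+H)$ is at most $CBL$. The average of $v(n)-v(n+H)$ is at most $CBLH/n_0$. Both quantities are nonnegative, so some $n$ makes each at most three times its average. With Lemma \ref{lem:transfer}, this $n$ satisfies
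$$G(n+H)\leq CBL,\qquad D(\mathbb P'\|\mathbb P)\leq CL^{-6}.$$

Run all $H$ frames under $\mathbb P$ and evaluate the tests along the way. The actual block agrees with this run until a test fails. Write $S=(S_1,\ldots,S_H)$. By \eqref{eq:test}, $\Gamma_t(S)$ is the likelihood ratio of $\mathbb P'$ to $\mathbb P$ for the variables $(z,S,a_1,\ldots,a_t)$. Let $\mathcal F_t$ be generated by $z$ and the first $t$ tasks and modes, and put
$$p_t=\mathbb P(\Gamma_t(S)\geq1/2\,|\,\mathcal F_t).$$
Under $\mathbb P$ the future tasks are independent of $\mathcal F_t$, as are the probes. So, given $\mathcal F_t$, each probe independently satisfies $\Gamma_t(y)\geq1/2$ with probability $p_t$. By Hoeffding's inequality, test $t$ passes with conditional probability at most $M^{-2}$ when $p_t<1/4$. It fails with conditional probability at most $M^{-2}$ when $p_t\geq3/4$. Hence
$$\E_{\mathbb P}[\Delta_t1_{\{\text{test $t$ passes}\}}]\leq4\E_{\mathbb P}[\Delta_t1_{\{\Gamma_t(S)\geq1/2\}}]+CBM^{-2}\leq8\E_{\mathbb P'}[\Delta_t]+CBM^{-2}.$$
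Draining has expected loss at most $CB$ by \eqref{eq:accounting}, since it takes at most $B$ frames and all its $\psi$ terms after the first have mean zero. The expected loss of a block is thus at most $8G(n+H)+CB\leq CBL$.

Let $E=\{\min_t\Gamma_t(S)<1/2\}$. Stopping the likelihood ratio at its first value below $1/2$ gives $\mathbb P'(E)\leq\mathbb P(E)/2$. Pinsker's inequality then gives $\mathbb P(E)\leq CL^{-3}$. If $p_t<3/4$ then $\mathbb P(E|\mathcal F_t)>1/4$. By Doob's inequality, the probability that some test fails is at most $4\mathbb P(E)+HM^{-2}\leq1/8$.

Finally, apply Markov's inequality twice over the stored tasks. With probability at least $1/2$, the conditional expected loss is at most $CBL$ and the conditional probability of a failed test is at most $1/2$. The latter makes the expected block length at least $H/2$.
\end{IEEEproof}

\subsection{Analysis of the selection step}

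\begin{lem}\label{lem:select}
Fix any block rule of epoch $M$, with loss rate $\gamma$, and run it from state $0$ on fresh tasks. With probability at least $1-M^{-5}$, for all $k\leq2M$,
$$\frac{\gamma k}2-CBL\sqrt M\leq\sum_{i<k}(\theta^*T[i]-R[i])\leq2\gamma k+CBL\sqrt M.$$
\end{lem}

\begin{IEEEproof}
The blocks are i.i.d. Let $\Xi\geq0$ be the loss of a block and $N\leq H+B$ its length. Let $\xi$ be either $\gamma N-2\Xi$ or $\Xi-2\gamma N$. With $d=CB\sqrt M$ we have
$$|\xi|\leq d,\qquad\E[\xi]=-\E[\Xi],\qquad\E[\xi^2]\leq3d\,\E[\Xi].$$
Since $\exp(x)\leq1+x+x^2$ for $|x|\leq1$, it follows that $\E[\exp(\xi/(3d))]\leq1$. By the maximal inequality for nonnegative supermartingales, all partial sums of $\xi$ over blocks are at most $CdL$, except with probability $M^{-6}$. An unfinished block contributes at most $Cd$.

By Azuma's inequality, all partial sums of $\psi(X[i],S[i])$ over at most $2M$ frames are at most $CB\sqrt{ML}$ in absolute value, except with probability $M^{-6}$. Now use \eqref{eq:accounting}, together with $|\theta-\theta^*|\leq1/M$ and $|\bar\rho|\leq C/M$.
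\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

The $2L$ batches are independent. By Lemma \ref{lem:rule}, except with probability $M^{-2}$, some candidate has loss rate at most
$$CBL/H\leq CBL^5\sqrt{\lambda/M}.$$
There are at most $M^3$ candidates, so the bounds of Lemma \ref{lem:select} hold for all their simulations, except with probability $M^{-2}$.

The selected rule has a simulated ratio at least that of the good candidate, and its simulated total time is at most $T_{max}$ times as large. Its simulated sum of $\theta^*T-R$ is therefore at most $CBL^5\sqrt{\lambda M}$. By the lower bound of Lemma \ref{lem:select}, its loss rate is at most $CBL^5\sqrt{\lambda/M}$.

Now apply the upper bound of Lemma \ref{lem:select} to the actual run, and add $CB$ for the initial drain. Except with probability $CM^{-2}$, every initial segment of the epoch satisfies
\begin{equation}\label{eq:epoch}
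\sum_k(\theta^*T[k]-R[k])\leq CBL^5\sqrt{\lambda M}.
\end{equation}
The left side is always at most $CM$. So for $M\geq2$ the bound \eqref{eq:epoch} is trivial in the cases we excluded: $M$ below a constant, $B>\sqrt M$, or no horizon $H\geq2$ (which forces $M\leq C\lambda L^8$).

Take expectations and sum over the epochs that begin before frame $K$. This gives
$$\sum_{k<K}\E[\theta^*T[k]-R[k]]\leq CB\log^5(K)\sqrt{\lambda K}.$$
The same sum is at least $-CB$ by Lemma \ref{lem:basic}. Dividing by $\sum_{k<K}\E[T[k]]\geq K$ proves the first assertion.

By the Borel--Cantelli lemma, with probability 1 only finitely many epochs violate \eqref{eq:epoch}. This bounds the sample path ratio from below. For the other side, use \eqref{eq:accounting} with $\theta=\theta^*$:
$$\sum_{k<K}(R[k]-\theta^*T[k])\leq\sum_{k<K}\psi(X[k],S[k])+CB.$$
By Azuma's inequality and the Borel--Cantelli lemma, with probability 1 the right side is at most $CB\sqrt{K\log K}$ for all large $K$. This completes the proof.

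\section{Matching converse}

The converse of \cite{neely-fast} already gives the order $1/\sqrt K$ for a single state. This section shows that the factor $B\sqrt{\log m}$ is also necessary.

\subsection{System}

Fix integers $b\geq4$, $d\geq4$ and $m\geq3$. A \emph{word} is an element of $\{2,\ldots,m\}^d$. A task type is a binary vector $s=(s_w)$ with one entry for each word. All frames have duration 1. Put $\sigma(q)=1-(1-q)^b$ and $\sigma_0=\sigma(1/b)$.

A state is either an incomplete word or a pair $(w,j)$ consisting of a word and a timer $j\in\{0,\ldots,b\}$. The idle state is the empty word.
\begin{itemize}
\item Mode 1 pays nothing and leads to the idle state.
\item At an incomplete word, any other mode pays $\sigma_0$ and is appended to the word. A completed word starts with timer 0.
\item At $(w,j)$, any other mode pays $1_{\{j>0\}}$. The timer becomes $b$ if $s_w=1$, and $\max\{j-1,0\}$ otherwise.
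\end{itemize}
Fix $\epsilon\in(0,1]$. Under the distribution $P_w$ the entries of $s$ are independent. Entry $w$ has mean $(1+\epsilon)/b$ and all others have mean $1/b$.

Put $\sigma_1=\sigma((1+\epsilon)/b)$. Writing $w$ and keeping it shows that $\theta^*\geq\sigma_1$ under $P_w$. Since $b/16\leq\sigma'(q)\leq b$ for $q\leq2/b$, we have $\epsilon/16\leq\sigma_1-\sigma_0\leq\epsilon$.

\begin{lem}\label{lem:fano}
Suppose $8K\epsilon^2\leq bd\log(m-1)$. For every causal algorithm there is a word $w$ such that, under $P_w$,
$$\frac1K\sum_{k=0}^{K-1}\E[R[k]]\leq\theta^*-\frac\epsilon{32}.$$
\end{lem}

\begin{IEEEproof}
Give incomplete words potential $\varphi=0$. If the entry of word $w'$ has mean $q$, give $(w',j)$ the potential $\varphi=\sum_{i<j}(1-q)^i\in[0,b]$. At such a state, every mode other than 1 satisfies
$$\E[R[k]+\varphi(X[k+1])\,|\,X[k]]=\varphi(X[k])+\sigma(q).$$
Mode 1 makes $R[k]+\varphi(X[k+1])$ zero, so it cannot do better for any task. Telescoping gives, under $P_w$,
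\begin{equation}\label{eq:potential}
\sum_{k<K}\E[R[k]]\leq\varphi(X[0])+K\sigma_0+(\sigma_1-\sigma_0)\sum_{k<K}\Pr[X[k]\text{ holds the word }w].
\end{equation}

Choose $w$ uniformly. The divergence of $P_w$ from the distribution with all means $1/b$ is at most the corresponding $\chi^2$ divergence, which is at most $2\epsilon^2/b$. So the mutual information between $w$ and the first $K$ tasks is $I\leq2K\epsilon^2/b$. By Fano's inequality, the average over $w$ of each probability in \eqref{eq:potential} is at most
$$\frac{I+\log2}{d\log(m-1)}\leq\frac12.$$
Since $\varphi(X[0])=0$, some $w$ has gap at least $(\sigma_1-\sigma_0)/2$.
\end{IEEEproof}

\subsection{Completing the converse}

\begin{thm}\label{thm:converse}
There is an absolute constant $c>0$ such that the following holds for all $B\geq8$, $m\geq3$ and $K\geq B^2\log m$. There is a system with unit durations that satisfies Assumptions \ref{as:drain} and \ref{as:span}, on which every causal algorithm has, for some $P$,
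$$\theta^*-\frac1K\sum_{k=0}^{K-1}\E[R[k]]\geq cB\sqrt{\frac{\log m}{K}}.$$
\end{thm}

\begin{IEEEproof}
Take $d=b=\lfloor B/2\rfloor$ and $\epsilon=b\sqrt{\log(m-1)/(8K)}\leq1$. Lemma \ref{lem:fano} gives the bound, and Assumption \ref{as:drain} is immediate.

For Assumption \ref{as:span}, consider any policy started at any state. A second controller, started idle, writes the same word with a delay and uses mode 1 as soon as the first does. If mode 1 is used, their states merge. Otherwise their words agree after $b$ frames and their timers agree after $b$ more. On every task sequence the second controller thus earns at most $2b\leq B$ less.
\end{IEEEproof}

\subsection{Discussion}

The same system explains why Assumption \ref{as:span} refers to every distribution. Take $d=\lfloor b/\epsilon\rfloor$. Under each $P_w$, inequality \eqref{eq:potential} bounds the $r$-frame reward from any state by $r\sigma_1+b$. Writing $w$ from the idle state earns at least $r\sigma_1-\epsilon d-b$. So the head start is at most $3b$ under the true distribution, yet Lemma \ref{lem:fano} permits $\epsilon$ of order $K^{-1/3}$. The proof of Theorem \ref{thm:main} excludes such systems by using the assumption at empirical distributions.

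Assumption \ref{as:drain} cannot simply be dropped either. A single irreversible choice between two machines with unknown reward rates satisfies Assumption \ref{as:span} and forces a constant gap.

\section{Conclusion}

The square root rate of renewal optimization extends, up to logarithms, to systems with arbitrary states and task types. It suffices to have known deterministic dynamics, bounded rewards and durations, finitely many modes, a draining rule, and a span that is bounded under every task distribution. A converse shows that the dependence on $B$ and $m$ is optimal for $B\geq8$ and $m\geq3$.

The exponent of $\log K$ was not optimized, and we do not know whether a logarithm is needed. For one state it is not \cite{neely-fast}. Evaluating \eqref{eq:U}--\eqref{eq:V} directly takes time exponential in the planning horizon, so efficient versions for structured systems remain to be found. It is also open whether a curvature condition gives a $\log(K)/K$ gap at this level of generality.

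\end{document}
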